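# Convergence rate of iterated Bayesian learning and the Fisher–Rao Laplacian of the prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In iterated learning, each learner in a chain is trained on $n$ examples generated by its predecessor. For Bayesian learners the stationary law is the prior, but sharp rates of convergence have essentially been confined to conjugate models. We determine the rate for every model and every prior. We attach to the prior a Laplacian $L$ in the Fisher–Rao geometry and prove that the eigenvalues $\beta_j$ of the chain satisfy $n(1/\beta_j-1)\downarrow\lambda_j(L)$, without assuming smoothness, identifiability or finite dimension. For Lipschitz parametric models, including singular ones, we determine the worst-case total variation distance to equilibrium up to a constant factor at all times. We also treat a Bayesian predictor that generates tokens from a sliding context of length $n$. For every prior, along a set of context lengths of density one, its evolution over $sn^2$ tokens converges to $e^{-2sL}$. This is exactly twice the speed obtained when a random token is discarded in place of the oldest.

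## 1 Introduction

Learning systems are increasingly trained on the output of other learning systems. A basic model of this process is *iterated learning*: a learner sees $n$ examples, selects a hypothesis, and generates $n$ examples for the next learner. Griffiths and Kalish (2007) observed that if every learner samples from a Bayesian posterior, then the hypotheses form a Gibbs sampler whose stationary law is the prior. The model has since been used to study self-training of language models (Ren et al., 2024) and to elicit their priors (Zhu and Griffiths, 2024). The same chain appears in decision theory (Eaton, 1992) and is a standard test case for Gibbs sampling (Diaconis et al., 2008).

The central quantitative question is how many generations the chain needs to forget its starting point. Existing answers are limited in three ways.

First, the sharp answers rely on conjugacy. Diaconis et al. (2008) and Khare and Zhou (2009) diagonalize the chain with orthogonal polynomials, and Diaconis et al. (2010) use an explicit eigenfunction supplied by a conjugate prior. Reali and Griffiths (2010) connect learners with Dirichlet priors to the Wright–Fisher model, and Rafferty et al. (2014) give bounds for particular discrete hypothesis spaces. To our knowledge, the rate for a general prior has remained open.

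Second, the results for general priors concern special likelihoods. For the Gaussian location model the chain is the proximal sampler, and a Poincaré inequality bounds its spectral gap from below (Chen et al., 2022; see also Chen et al., 2026). Klartag and Ordentlich (2024) add a converse for log-concave priors, and Gu et al. (2026) prove a mixing bound for an exponential-family version. Li and Zadik (2026) study related links between functional inequalities and Bayes risk.

Finally, an autoregressive model does not replace its data all at once. It appends one token and drops the oldest, which makes the chain nonreversible. The general convergence bound of Zekri et al. (2024) rests on a minorization constant that is exponentially small in the context length.

We show that one operator governs all of these chains. Its Dirichlet energy is the prior average of the squared efficient influence function. Our contributions fall into two groups.

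**Iterated learning and Gibbs sampling.** If $\lambda_1$ is the Poincaré constant of this energy, then the spectral gap is at least $\lambda_1/(n+\lambda_1)$ for every $n$ and equals $(\lambda_1+o(1))/n$. The relaxation time is therefore of order $n$ if and only if $\lambda_1>0$. We prove the corresponding statement for every eigenvalue, and for learners that mix generated examples with old ones. For Lipschitz parametric models we obtain two-sided total variation bounds of the form known in the beta–binomial case.

**Generation from a finite context.** Bayesian prediction is a common idealization of in-context learning (Xie et al., 2022). We identify the scaling limit of such a predictor run on its own output, for an arbitrary prior. Dropping the oldest token and dropping a random token correspond to systematic and random scan Gibbs sampling of an exchangeable law. For general targets the two scans can differ by polynomial factors (He et al., 2016). Here they differ by a factor of exactly two, as in classical Gaussian examples (Roberts and Sahu, 1997).

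Several ingredients have a history. We use the decomposition of Hoeffding (1948), which Dembo et al. (2001) applied to maximal correlations. Our lower bound on the gap is a model-free form of the Cramér–Rao argument behind Bayesian information inequalities (Gill and Levit, 1995; Ben-Haim and Eldar, 2009). Our energy is the Fleming–Viot form (Overbeck et al., 1995), relaxed in the sense of Simon (1978). The reversible limit follows the variational method of Mosco (1994), and the mixing bound uses Nash inequalities as in Diaconis and Saloff-Coste (1996).

### 1.1 Example

Consider coin tosses with success probability $p$. Under the uniform prior, Diaconis et al. (2008) found the eigenvalues
$$\beta_j=\frac{n(n-1)\cdots(n-j+1)}{(n+2)(n+3)\cdots(n+j+1)}.$$
Thus $n(1/\beta_j-1)$ tends to $j(j+1)$, and it equals $2$ for all $n$ when $j=1$. Our bound on the gap is attained in this case.

Now let $p=\sin^2\theta$ with $\theta$ uniform on $(\pi/6,\pi/3)$. This prior is not conjugate. The Fisher information is $4$, so our operator is $-\frac14\partial_\theta^2$ with Neumann conditions, and $\lambda_j=9j^2$. For $n=1$, direct computation gives $1/\beta_1-1=\mathbb E[p(1-p)]/\mathrm{Var}(p)<10.6$. Theorem 3 then yields
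$$\frac{n}{n+10.6}\le\beta_1\le\frac{n}{n+9}\qquad\text{for every }n,$$
together with $n(1-\beta_1)\to9$.

### 1.2 Outline

Section 2 defines the chains and recalls the Hoeffding decomposition. Section 3 constructs the Laplacian and fixes two settings, and Section 4 states the main results. Sections 5, 6 and 7 prove Theorems 3, 4 and 6, respectively. The appendices list the quoted results and prove the statements about particular models.

## 2 Preliminary

### 2.1 Three learning chains

Let $\mathcal X$ be a standard Borel space and $\mathcal P$ the space of probability measures on it. A *prior* is a probability measure $\Pi$ on $\mathcal P$. A parametric model with a prior on its parameter is the special case in which $\Pi$ is the law of $P_\theta$.

Let $P\sim\Pi$, and given $P$ let $X_0,X_1,\dots$ be i.i.d. with law $P$. Write $X^n=(X_1,\dots,X_n)$ and let $m_n$ be its law. For $g\in L^2(m_n)$ and $F\in L^2(\Pi)$, put
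$$Bg=\mathbb E[g(X^n)\mid P],\qquad B_n^*F=\mathbb E[F(P)\mid X^n].$$
For $n\le N<\infty$, let $U_Ng$ be the average of $g(X_{i_1},\dots,X_{i_n})$ over all tuples of distinct indices in $[N]=\{1,\dots,N\}$. Set $U_\infty g=Bg$.

We study three Markov chains on $\mathcal X^n$. By exchangeability, each has stationary law $m_n$.

1. *Iterated learning.* Draw a hypothesis from the posterior, and draw $n$ new examples from it. The transition operator is $Q_{n,\infty}=B_n^*B$.
2. *Pooled learning.* Draw $N-n$ new examples in the same way, pool them with the old ones, and keep a uniformly random $n$-tuple from the pool. The operator is $Q_{n,N}g=\mathbb E[U_Ng\mid X^n]$. For $N=n+1$, one example is generated and a random one is discarded.
3. *Sliding context.* Draw one example from the posterior predictive law and discard the oldest. The operator is $T_ng=\mathbb E[g(X_2,\dots,X_{n+1})\mid X^n]$.

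For $n<N\le\infty$, exchangeability gives $\langle g',Q_{n,N}g\rangle=\langle U_Ng',U_Ng\rangle$. Hence $Q_{n,N}$ is self-adjoint and positive semidefinite. The contraction $T_n$ is not self-adjoint in general.

### 2.2 Basic notation and convention

**Norms and constants.** We identify functions with the random variables they define, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. For $h:\mathcal X\to\mathbb R$ we write $Ph=\int h\,dP$. Constants $c,C>0$ may change from line to line and never depend on $n$, $N$ or time.

**Hoeffding components.** Conditionally on $P$, every $g\in L^2(m_n)$ has an orthogonal decomposition $g=\sum_{A\subset[n]}g_A$. The component $g_A$ depends only on $P$ and $X_A=(X_i)_{i\in A}$, and has $P$-mean zero in each $X_i$ with $i\in A$. In particular $g_\emptyset=Bg$. Define
$$V(g)=\mathbb E\,\mathrm{Var}(g\mid P)=\|g\|^2-\|Bg\|^2=\sum_{A\neq\emptyset}\|g_A\|^2.$$
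Let $\mathsf T$ be the Hilbert space of functions $v(P,x)$ with $\int v(P,x)P(dx)=0$ almost surely and $\|v\|^2=\mathbb E\,v(P,X_0)^2<\infty$. We regard each $g_{\{i\}}$ as an element of $\mathsf T$ and set
$$Jg=\sum_{i=1}^n g_{\{i\}}\in\mathsf T.$$
The following facts are due to Hoeffding (1948).

**Lemma 1.** *(i) Let $h\in L^2(m_r)$ be symmetric and let $r\le N<\infty$. If $|A|=k\le r$, then $(U_Nh)_A=\binom rk\binom Nk^{-1}h_{[k]}(X_A)$, and the components with $|A|>r$ vanish. Consequently*
$$V(U_Nh)=\sum_{k=1}^r\binom Nk^{-1}\sigma_k(h),\qquad\sigma_k(h)=\binom rk^2\|h_{[k]}\|^2,\qquad\sigma_1(h)=\|Jh\|^2.$$
*(ii) For $g\in L^2(m_n)$ and $n\le N\le\infty$, we have $\|Jg\|^2\le nV(g)$ and $V(U_Ng)\le\frac nNV(g)$.*

*Proof.* A fixed $k$-set lies in a fraction $\binom rk/\binom Nk$ of the $r$-subsets of $[N]$, which gives (i). The first bound in (ii) is the Cauchy–Schwarz inequality. For the second, symmetrize $g$. This preserves $U_Ng$ and does not increase $V(g)$. Then apply (i), noting that $N\binom Nk^{-1}$ is nonincreasing in $N$. ∎

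## 3 Setup

### 3.1 Setting for the spectrum and the scaling limit

A *polynomial* on $\mathcal P$ is a function $F=Bh$, where $h$ is bounded and measurable on some $\mathcal X^r$. Its influence function is $Jh$, that is,
$$Jh(P,x)=\frac{d}{dt}\Big|_{t=0}F\big((1-t)P+t\delta_x\big).$$
Symmetrizing $h$ or adding dummy variables leaves the pair $(Bh,Jh)$ unchanged, so these pairs form a linear space. Let $\mathbb H$ be its closure in $L^2(\Pi)\oplus\mathsf T$. By truncation and Lemma 1,
$$(Bg,Jg)\in\mathbb H\qquad\text{for every }g\in L^2(m_n).\tag{3.1}$$

Polynomials that agree $\Pi$-almost everywhere may have different influence functions. We select the smallest one. Let $\mathsf N=\{w:(0,w)\in\mathbb H\}$. If $(F,v)\in\mathbb H$, let $\mathsf DF$ be the projection of $v$ onto $\mathsf N^\perp$, which does not depend on the choice of $v$.

The graph of $\mathsf D$ is $\{(F,v)\in\mathbb H:v\perp\mathsf N\}$, so $\mathsf D$ is closed. It is densely defined, since the polynomials form an algebra of bounded functions that contains the constants and generates the $\sigma$-field of $\mathcal P$. The *Fisher–Rao Laplacian* of $\Pi$ is the self-adjoint operator $L=\mathsf D^*\mathsf D$. Its energy is
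$$\mathcal E(F)=\|\mathsf DF\|^2=\min\{\|v\|^2:(F,v)\in\mathbb H\}.$$

Neither $L$ nor $Q_{n,N}$ need have discrete spectrum, so we define eigenvalues variationally. For $0\le j<\dim L^2(\Pi)$, let
$$\lambda_j=\inf_{\substack{S\subset\operatorname{dom}\mathsf D\\ \dim S=j+1}}\ \max_{F\in S\setminus\{0\}}\frac{\mathcal E(F)}{\|F\|^2},\qquad
\beta_j(n,N)=\sup_{\substack{S\subset L^2(m_n)\\ \dim S=j+1}}\ \min_{g\in S\setminus\{0\}}\frac{\langle g,Q_{n,N}g\rangle}{\|g\|^2},$$
where an empty supremum is zero. Each $\lambda_j$ is finite. The spectral gap of $Q_{n,N}$ is $1-\beta_1(n,N)$. The number $\lambda_1$ is the best constant in the Poincaré inequality
$$\lambda_1\,\mathrm{Var}_\Pi(Bh)\le\|Jh\|^2\qquad\text{for all polynomials }Bh.\tag{3.2}$$

**Setting 1.** $\Pi$ is any prior that is not a point mass, and $L$ is its Fisher–Rao Laplacian. For $n<N\le\infty$ we write $\tau=\tau_{n,N}=\frac1n-\frac1N$.

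### 3.2 Setting for mixing in total variation

**Setting 2.** The set $\Theta\subset\mathbb R^d$ is bounded, connected and open, with Lipschitz boundary. The prior $\mu$ on $\Theta$ has a measurable density $\rho$ that is bounded above and away from zero. The laws $P_\theta$ are not all equal, and their densities $p_\theta$ with respect to a measure $\nu$ satisfy
$$\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2(\nu)}\le\kappa|\theta-\theta'|.\tag{3.3}$$
We let $\Pi$ be the law of $P_\theta$ for $\theta\sim\mu$. We let $K_n(\theta,\cdot)$ be the law of a posterior draw based on $n$ examples from $P_\theta$.

By continuity in $\theta$, every $P_\theta^{\otimes n}$ is absolutely continuous with respect to $m_n$. Hence $K_n(\theta,\cdot)$ is well defined for every $\theta$.

Setting 2 does not require identifiability. It covers softmax ReLU classifiers with bounded weights and inputs. It also covers any prior on a finite-dimensional probability simplex whose Lebesgue density is bounded above and away from zero. For the latter, take $\Theta=\{\theta\in\mathbb C^k:1<|\theta|<2\}$ and $p_\theta(x)=|\theta_x|^2/|\theta|^2$, which maps the uniform law to the uniform law.

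We call a model in Setting 2 *regular* if it satisfies three further conditions:

- The map $\theta\mapsto\sqrt{p_\theta}\in L^2(\nu)$ is defined and $C^1$ near $\bar\Theta$, and is injective on $\bar\Theta$.
- The score $\ell_\theta=2\nabla\sqrt{p_\theta}/\sqrt{p_\theta}$ satisfies $\sup_{\theta\in\Theta}\mathbb E_\theta|\ell_\theta|^q<\infty$ for some $q>2$.
- The Fisher information $I(\theta)=\mathbb E_\theta\ell_\theta\ell_\theta^\top$ is invertible on $\bar\Theta$.

For such models $L$ is the weighted Laplace–Beltrami operator of the Fisher metric.

**Proposition 2.** *For a regular model, $\operatorname{dom}\mathsf D=H^1(\Theta)$ and $\mathsf DF=\nabla F^\top I^{-1}\ell_\theta$. Hence*
$$\mathcal E(F)=\int_\Theta\nabla F^\top I^{-1}\nabla F\,d\mu,\qquad LF=-\rho^{-1}\operatorname{div}(\rho I^{-1}\nabla F),$$
*in the weak sense and with the natural Neumann boundary condition.*

The proof is in Appendix B.

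## 4 Main results

**A spectral result.** Our first theorem identifies every eigenvalue to leading order and bounds it for every sample size.

**Theorem 3.** *Assume Setting 1, and let $0\le j<\dim L^2(\Pi)$.*

*(a) The numbers $\lambda_j^{(n)}=n\big(\beta_j(n,\infty)^{-1}-1\big)\in[0,\infty]$ are nonincreasing in $n$ and converge to $\lambda_j$.*

*(b) For all $n<N\le\infty$,*
$$1-\beta_j(n,N)\ge\Big(1-\frac nN\Big)\frac{\lambda_j}{n+\lambda_j}.$$
*Moreover,*
$$\lim_{n\to\infty}\ \sup_{n<N\le\infty}\Big|\frac{1-\beta_j(n,N)}{\tau_{n,N}}-\lambda_j\Big|=0.$$

Thus no nondegenerate prior has relaxation time $o(n)$, and the relaxation time is $O(n)$ exactly when (3.2) holds with a positive constant. By monotonicity, a computation at one sample size bounds the gap from above at all larger sample sizes.

**A scaling limit result.** Our second theorem describes the evolution itself. For any of our transition operators $R$, the function $R^tB_n^*F$ is the expected value, given the initial data, of the learner's posterior mean of $F(P)$ after $t$ steps.

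**Theorem 4.** *Assume Setting 1.*

*(a) Let $n<N_n\le\infty$ and $\tau=\tau_{n,N_n}$. For every $F\in L^2(\Pi)$ and $s_0<\infty$,*
$$\lim_{n\to\infty}\ \sup_{0\le s\le s_0}\big\|Q_{n,N_n}^{\lfloor s/\tau\rfloor}B_n^*F-B_n^*e^{-sL}F\big\|=0.$$

*(b) There is a set $\mathcal N\subset\mathbb N$ of natural density one, depending only on $\Pi$, such that for every $F\in L^2(\Pi)$ and $s_0<\infty$,*
$$\lim_{n\to\infty,\ n\in\mathcal N}\ \sup_{0\le s\le s_0}\big\|T_n^{\lfloor sn^2\rfloor}B_n^*F-B_n^*e^{-2sL}F\big\|=0.$$

For $N_n=n+1$ we have $1/\tau=n(n+1)$. Over $sn^2$ tokens, random eviction therefore gives $e^{-sL}$, while eviction of the oldest token gives $e^{-2sL}$.

We do not know whether exceptional context lengths can occur in (b). They do not occur in two standard cases, as we prove in Appendix C.

**Proposition 5.** *Theorem 4(b) holds with $\mathcal N=\mathbb N$ for every regular model. The same is true whenever $\Pi$ has a density, bounded above and away from zero, with respect to a Dirichlet distribution or a Dirichlet process.*

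**A mixing result.** Our last theorem controls the chain from its worst starting point.

**Theorem 6.** *Assume Setting 2, and write $\beta=\beta_1(n,\infty)$. Then $0<\lambda_1<\infty$, and there is a constant $C$ such that for all $n\ge1$ and $t\ge1$,*
$$\tfrac12\beta^t\le\sup_{\theta\in\Theta}\|K_n^t(\theta,\cdot)-\mu\|_{\rm TV}\le C\beta^t.$$

Let $t_{\rm mix}(\varepsilon)$ be the first time at which this distance is at most $\varepsilon<1/2$. By Theorem 3, every limit point of $\lambda_1t_{\rm mix}(\varepsilon)/n$ lies between $\log\frac1{2\varepsilon}$ and $\log\frac C\varepsilon$. In particular, order $n$ generations are necessary and sufficient, with no factor of $\log n$.

## 5 Spectrum of the learning chain

### 5.1 From the chain to the energy

The rescaled Dirichlet form of $Q_{n,N}$ is
$$\mathcal Q(g)=\tau^{-1}\langle g,g-Q_{n,N}g\rangle=\tau^{-1}\big(V(g)-V(U_Ng)\big),$$
where the second equality holds because $BU_Ng=Bg$.

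**Lemma 7.** *For every $g\in L^2(m_n)$,*
$$\mathcal E(Bg)\le nV(g)\le\mathcal Q(g).\tag{5.1}$$
*For every symmetric $h\in L^2(m_r)$ and every $n\ge r$,*
$$\mathcal Q(U_nh)\le\|Jh\|^2+\frac{C_r}{n}\|h\|^2.\tag{5.2}$$

*Proof.* By (3.1), $\mathcal E(Bg)\le\|Jg\|^2$. Since $n\tau=1-n/N$, Lemma 1(ii) gives (5.1).

For (5.2), note that $U_NU_nh=U_Nh$. By Lemma 1(i),
$$\tau\mathcal Q(U_nh)=\sum_{k=1}^r\Big[\binom nk^{-1}-\binom Nk^{-1}\Big]\sigma_k(h),$$
where the subtracted term is zero if $N=\infty$. The term with $k=1$ equals $\tau\|Jh\|^2$. For $2\le k\le r$ and $m\ge n$,
$$\binom mk^{-1}-\binom{m+1}k^{-1}=\frac k{m+1}\binom mk^{-1}\le\frac{C_r}{n}\Big(\frac1m-\frac1{m+1}\Big).$$
Sum over $n\le m<N$ and use $\sigma_k(h)\le C_r\|h\|^2$. ∎

### 5.2 Proof of Theorem 3

*Lower bound.* Let $S\subset L^2(m_n)$ have dimension $j+1$. Some nonzero $g\in S$ satisfies $\mathcal E(Bg)\ge\lambda_j\|Bg\|^2$. Indeed, either $B$ has a nontrivial kernel in $S$, or $BS$ is admissible in the definition of $\lambda_j$. By (5.1), $nV(g)\ge\lambda_j\|Bg\|^2$. Since $\|g\|^2=\|Bg\|^2+V(g)$, we obtain
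$$\langle g,g-Q_{n,N}g\rangle\ge\Big(1-\frac nN\Big)V(g)\ge\Big(1-\frac nN\Big)\frac{\lambda_j}{n+\lambda_j}\|g\|^2.$$
This proves the inequality in (b), which is trivial if no such $S$ exists.

*Upper bound.* Fix $\varepsilon>0$. Choose a basis $F_0,\dots,F_j$ of a subspace on which $\mathcal E(F)\le(\lambda_j+\varepsilon)\|F\|^2$. Approximate each pair $(F_i,\mathsf DF_i)$ by a pair $(Bh_i,Jh_i)$, where the $h_i$ are bounded, symmetric and of a common order $r$. If the approximation is close enough, the $Bh_i$ are linearly independent, and every $h$ in the span of the $h_i$ satisfies
$$\|Jh\|^2\le(\lambda_j+2\varepsilon)\|Bh\|^2,\qquad\|h\|\le C_\varepsilon\|Bh\|.$$
Since $BU_nh=Bh$, the functions $U_nh$ form a space of dimension $j+1$, and $\|U_nh\|\ge\|Bh\|$. By (5.2),
$$\tau^{-1}\big(1-\beta_j(n,N)\big)\le\lambda_j+2\varepsilon+C'_\varepsilon/n$$
uniformly in $N$. This completes (b). Taking $N=\infty$ gives $\lambda_j^{(n)}\to\lambda_j$.

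*Monotonicity.* Since $\langle g,Q_{n,\infty}g\rangle=\|Bg\|^2$,
$$\lambda_j^{(n)}=\inf_{\substack{S\subset L^2(m_n)\\ \dim S=j+1}}\ \sup_{g\in S\setminus\{0\}}\frac{nV(g)}{\|Bg\|^2}.$$
If the supremum is finite, then $B$ is injective on $S$, so $U_{n+1}S$ has dimension $j+1$ as well. Replacing $g$ by $U_{n+1}g$ preserves the denominator, and $(n+1)V(U_{n+1}g)\le nV(g)$ by Lemma 1(ii). Hence $\lambda_j^{(n+1)}\le\lambda_j^{(n)}$. ∎

## 6 Scaling limits of the learning chains

### 6.1 Outline for the proof of Theorem 4

Both parts reduce to convergence of resolvents. Write $(R_n,\varepsilon_n,a)=(Q_{n,N_n},\tau,1)$ in part (a) and $(R_n,\varepsilon_n,a)=(T_n,n^{-2},2)$ in part (b). Given $H\in L^2(\Pi)$, define $u=u_n\in L^2(m_n)$ and $G\in\operatorname{dom}L$ by
$$u+\varepsilon_n^{-1}(u-R_nu)=B_n^*H,\qquad G+aLG=H.\tag{6.1}$$
The first equation has a unique solution because $R_n$ is a contraction. We will show that
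$$\|u_n(X^n)-G(P)\|\to0\qquad\text{for every }H.\tag{6.2}$$

Conditioning on $X^n$ then gives $\|u_n-B_n^*G\|\to0$. By (6.1),
$$\varepsilon_n^{-1}(R_nu_n-u_n)-B_n^*(-aLG)=u_n-B_n^*G,$$
which also tends to zero. Every $G\in\operatorname{dom}L$ arises from some $H$, so Lemma 12 yields the theorem.

For (a), we deduce (6.2) from a minimum principle. For (b), we study the influence of the newest token on $u$. One identity determines the divergence of this influence. A second shows, weakly, that it is twice the average influence of a token in the context.

### 6.2 Proof of Theorem 4(a)

The functions $u$ and $G$ minimize, respectively,
$$\Psi_n(g)=\|g\|^2+\mathcal Q(g)-2\langle Bg,H\rangle,\qquad\Psi(F)=\|F\|^2+\mathcal E(F)-2\langle F,H\rangle.$$
Moreover $\Psi(F)\ge\Psi(G)+\|F-G\|^2$. By (5.1),
$$\Psi_n(u)\ge V(u)+\Psi(Bu)\ge\Psi(G)+V(u)+\|Bu-G\|^2=\Psi(G)+\|u-G\|^2.$$
For bounded symmetric $h$, Lemma 1 and (5.2) give
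$$\limsup_n\Psi_n(u)\le\limsup_n\Psi_n(U_nh)\le\|Bh\|^2+\|Jh\|^2-2\langle Bh,H\rangle.$$
Letting $(Bh,Jh)\to(G,\mathsf DG)$ shows that $\limsup_n\Psi_n(u)\le\Psi(G)$. This proves (6.2). ∎

### 6.3 Two identities for the sliding context

Now let $u$ solve $u+n^2(u-T_nu)=B_n^*H$. Put
$$W=(X_1,\dots,X_n),\qquad W^-=(X_0,\dots,X_{n-1}),$$
$$\eta=u(W)-T_nu(W^-),\qquad z=n\,u_{\{n\}}\in\mathsf T.$$
Since $T_nu(W^-)=\mathbb E[u(W)\mid W^-]$, the innovation $\eta$ is orthogonal to all functions of $W^-$. Therefore
$$\|\eta\|^2=\|u\|^2-\|T_nu\|^2\le2\langle u-T_nu,u\rangle=\frac2{n^2}\big(\langle H,Bu\rangle-\|u\|^2\big).$$
The term $T_nu(W^-)$ does not involve $X_n$, so $\eta$ and $u(W)$ have the same Hoeffding components on sets containing $n$. Thus
$$\sum_{A\ni n}\|u_A\|^2\le\|\eta\|^2,\qquad\|z\|^2+2\|u\|^2\le n^2\|\eta\|^2+2\|u\|^2\le2\langle H,Bu\rangle.\tag{6.3}$$
In particular, $\|u\|$, $\|z\|$, $n\|\eta\|$ and $n^2\|u-T_nu\|$ are all at most $2\|H\|$.

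**Lemma 8.** *For every $(F,v)\in\mathbb H$, we have $\langle Bu,F\rangle+\langle z,v\rangle\to\langle H,F\rangle$ as $n\to\infty$.*

*Proof.* By the bounds above, it suffices to treat $(F,v)=(Bh,Jh)$ with $h$ bounded and symmetric. Let $\phi=U_nh$. Since $\phi$ is symmetric, $\phi(W)$ and $\phi(W^-)$ have the same components on subsets of $[n-1]$. Hence
$$\langle u-T_nu,\phi\rangle=\mathbb E\big[u(W)\big(\phi(W)-\phi(W^-)\big)\big]=\sum_{A\ni n}\langle u_A,\phi_A\rangle.$$
By Lemma 1(i), $\phi_{\{n\}}=v/n$, and
$$\sum_{A\ni n,\ |A|\ge2}\|\phi_A\|^2=\sum_{k=2}^r\frac kn\binom nk^{-1}\sigma_k(h)=O(n^{-3}).$$
Together with (6.3), this gives
$$n^2\langle u-T_nu,\phi\rangle=\langle z,v\rangle+O(n^{-1/2}).$$
The left side equals $\langle H,F\rangle-\langle u,\phi\rangle$. Finally, $|\langle u,\phi\rangle-\langle Bu,F\rangle|\le\|u\|V(\phi)^{1/2}\to0$. ∎

The second identity is tested against vector fields with square-integrable divergence. Let $\mathbb K$ be the closed space of pairs $(\xi,Y)\in\mathsf T\oplus L^2(\Pi)$ such that
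$$\langle\xi,v\rangle=\langle Y,F\rangle\qquad\text{for all }(F,v)\in\mathbb H.$$
It contains $(\mathsf DG,LG)$ for every $G\in\operatorname{dom}L$, because $\mathsf DG\perp\mathsf N$. For $\xi\in\mathsf T$, define
$$M_n=\mathbb E[\xi(P,X_0)\mid X_0,\dots,X_{n-1}],\qquad\Delta_n(\xi)=\|M_{n+1}-M_n\|^2.$$
Martingale increments are orthogonal, so
$$\sum_{n\ge1}\Delta_n(\xi)\le\|\xi\|^2.\tag{6.4}$$

**Lemma 9.** *For every $(\xi,Y)\in\mathbb K$,*
$$\big|2\langle Bu,Y\rangle-\langle z,\xi\rangle\big|\le C\|H\|\Big(\sqrt{n\Delta_n(\xi)}+\frac{\|\xi\|}{\sqrt n}\Big),$$
*where $C$ is an absolute constant.*

*Proof.* Write $\xi_i=\xi(P,X_i)$ and $a_i=\mathbb E[u(W)\xi_i]$ for $0\le i\le n$. Then $a_0=0$, and $a_i=\langle u_{\{i\}},\xi\rangle$ for $i\ge1$. By (3.1),
$$\sum_{i=1}^na_i=\langle Ju,\xi\rangle=\langle Bu,Y\rangle,\qquad na_n=\langle z,\xi\rangle.$$
For $0\le i\le n-1$, the variable $X_i$ occupies position $i+1$ in $W^-$. Therefore
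$$a_i-a_{i+1}=\mathbb E[\eta\,\xi_i]-\mathbb E[(u-T_nu)(W)\,\xi_{i+1}].$$
Multiply by $w_i=i-\frac{n-1}2$ and sum over $0\le i\le n-1$. These weights satisfy $\sum w_i=0$ and $\sum w_i^2\le n^3$. Summation by parts turns the left side into $\sum_{i=1}^na_i-\frac{n+1}2a_n$. Hence
$$\langle Bu,Y\rangle-\frac{n+1}{2n}\langle z,\xi\rangle=\mathbb E\Big[\eta\sum_iw_i\xi_i\Big]-\mathbb E\Big[(u-T_nu)(W)\sum_iw_i\xi_{i+1}\Big].\tag{6.5}$$
The $\xi_i$ are orthogonal, so the last term has absolute value at most $2\|H\|n^{-2}\cdot n^{3/2}\|\xi\|$.

For the first term on the right, recall that $\eta$ is a function of $X_0,\dots,X_n$ and is orthogonal to functions of $W^-$. We may therefore replace $\xi_i$ by
$$\delta_i=\mathbb E[\xi_i\mid X_0,\dots,X_n]-\mathbb E[\xi_i\mid X_0,\dots,X_{n-1}].$$
The variables $\delta_0,\dots,\delta_{n-1}$ are exchangeable, and $\mathbb E\delta_0^2=\Delta_n(\xi)$. Since the weights sum to zero,
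$$\Big\|\sum_iw_i\delta_i\Big\|^2=\big(\mathbb E\delta_0^2-\mathbb E\delta_0\delta_1\big)\sum_iw_i^2\le2n^3\Delta_n(\xi).$$
As $\|\eta\|\le2\|H\|/n$, this term has absolute value at most $2\|H\|\sqrt{2n\Delta_n(\xi)}$. Replacing $\frac{n+1}{2n}$ by $\frac12$ in (6.5) costs at most $\|H\|\|\xi\|/n$. ∎

### 6.4 Proof of Theorem 4(b)

Given an infinite set $\mathcal N\subset\mathbb N$, call a pair $(\xi,Y)\in\mathbb K$ *good* if $n\Delta_n(\xi)\to0$ along $\mathcal N$.

**Proposition 10.** *Suppose that $(\mathsf DG,LG)$ lies in the closed linear span of the good pairs for every $G\in\operatorname{dom}L$. Then (6.2) holds for the sliding context along $\mathcal N$.*

*Proof.* All limits are taken along $\mathcal N$. The linear functional $(\xi,Y)\mapsto2\langle Bu,Y\rangle-\langle z,\xi\rangle$ is bounded uniformly in $n$. By Lemma 9 it tends to zero on good pairs, and hence on $(\mathsf DG,LG)$. Since $2LG=H-G$,
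$$\langle Bu,H-G\rangle-\langle z,\mathsf DG\rangle\to0.$$
Lemma 8 gives
$$\langle Bu,G\rangle+\langle z,\mathsf DG\rangle\to\langle H,G\rangle.$$
Adding the two limits shows that $\langle Bu,H\rangle\to\langle H,G\rangle$. We also have $\|G\|^2+2\|\mathsf DG\|^2=\langle H,G\rangle$. Expanding the squares and using (6.3), we conclude that
$$\|z-2\mathsf DG\|^2+2\|u-G\|^2\le2\langle H,Bu\rangle-4\big(\langle z,\mathsf DG\rangle+\langle Bu,G\rangle\big)+2\langle H,G\rangle\to0.\qquad∎$$

It remains to choose $\mathcal N$. The space $\mathbb K$ is separable, so it contains a dense sequence $(\xi_l,Y_l)$. Put
$$c_n=\sum_{l\ge1}2^{-l}\frac{\Delta_n(\xi_l)}{1+\|\xi_l\|^2}.$$
By (6.4), $\sum_nc_n\le1$. Kronecker's lemma gives $M^{-1}\sum_{n\le M}nc_n\to0$. A nonnegative sequence whose Cesàro means vanish tends to zero along a set of density one. Take $\mathcal N$ to be such a set for the sequence $nc_n$. Then every $(\xi_l,Y_l)$ is good, and Proposition 10 applies. ∎

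## 7 Proof of Theorem 6

In this section we regard $Bg$ as a function of $\theta$, so that $K_n=BB_n^*$ on $L^2(\mu)$. An operator and its adjoint have the same norm, so $K_n$ has norm $\beta$ on functions of mean zero.

**Lemma 11.** *If $g$ is bounded on $\mathcal X^n$, then $Bg$ is Lipschitz and $\int|\nabla Bg|^2d\mu\le4\kappa^2nV(g)$.*

*Proof.* Let $s_\theta$ be the square root of the density of $P_\theta^{\otimes n}$. Squared Hellinger distance is subadditive over products, so (3.3) gives $\|s_{\theta'}-s_\theta\|_{L^2}\le\kappa\sqrt n|\theta'-\theta|$. We have
$$Bg(\theta')-Bg(\theta)=\int\big(g-Bg(\theta)\big)\big(2s_\theta+(s_{\theta'}-s_\theta)\big)(s_{\theta'}-s_\theta)\,d\nu^{\otimes n}.$$
The absolute value of this integral is at most
$$2\kappa\sqrt{n\,\mathrm{Var}_\theta(g)}\,|\theta'-\theta|+2\kappa^2n\|g\|_\infty|\theta'-\theta|^2.$$
Thus $Bg$ is Lipschitz, and $|\nabla Bg|^2\le4\kappa^2n\,\mathrm{Var}_\theta(g)$ almost everywhere. ∎

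*Spectral bounds.* Lemma 11 and the Poincaré inequality of Lemma 13 give $\mathrm{Var}(Bg)\le CnV(g)$ for bounded $g$, and by density for all $g$. Hence $\lambda_1^{(n)}\ge1/C$ for every $n$, and Theorem 3 gives $\lambda_1>0$.

Since the $P_\theta$ are not all equal, some bounded $h$ has $\mathrm{Var}_\mu(P_\theta h)>0$. Thus $\Lambda:=\lambda_1^{(1)}$ is finite. By monotonicity,
$$\beta\ge\frac1{1+\Lambda},\qquad\beta^{-n}\le e^{\Lambda}\qquad\text{for all }n.\tag{7.1}$$

*Lower bound.* Let $\delta$ be the supremum in the theorem. The operator $f\mapsto K_n^tf-\int f\,d\mu$ has norm at most $2\delta$ on $L^\infty(\mu)$. By self-adjointness the same holds on $L^1(\mu)$. Interpolation gives $\beta^t\le2\delta$.

*Upper bound from a bounded density.* Let $f\le C_1n^{d/2}$ be a probability density with respect to $\mu$. By reversibility, the law after $t$ steps has density $K_n^tf$. Put $y_t=\|K_n^tf\|^2$. This sequence is nonincreasing, and $y_0\le C_1n^{d/2}$.

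The function $g=B_n^*K_n^tf$ satisfies $Bg=K_n^{t+1}f$ and $V(g)\le y_t-y_{t+1}$. Lemmas 11 and 13 give
$$y_{t+1}\le4\kappa^2n\varepsilon\,(y_t-y_{t+1})+C_0\varepsilon^{-d/2},\qquad0<\varepsilon\le1.$$
If $y_{t+1}\ge2C_0$, take $\varepsilon=(2C_0/y_{t+1})^{2/d}$ to obtain
$$y_t\ge y_{t+1}(1+x),\qquad x=\frac cn\,y_{t+1}^{2/d}.$$
Here $x$ is bounded by a constant, so $(1+x)^{-2/d}\le1-c'x$. It follows that
$$y_{t+1}^{-2/d}\ge y_t^{-2/d}+c''/n.$$
Either $y_n<2C_0$, or this inequality holds for all $t<n$ and gives $y_n^{-2/d}\ge c''$. In both cases $y_n\le C$.

Therefore $\|K_n^tf-1\|\le C\beta^{t-n}$ for $t\ge n$. For $t<n$ we use the trivial bound $2$ on the $L^1$ distance. By (7.1),
$$\|K_n^tf-1\|_{L^1(\mu)}\le C_2\beta^t\qquad\text{for all }t\ge0.\tag{7.2}$$

*Upper bound from a point.* Put $\gamma=\frac1{2(1+\Lambda)}$, so that $\gamma\le\beta/2$. Let $\mu_\theta$ be $\mu$ conditioned on the ball of radius $\gamma/(\kappa\sqrt n)$ about $\theta$. Because $\Theta$ has Lipschitz boundary, $\mu_\theta$ has $\mu$-density at most $Cn^{d/2}$. For $\theta'$ in this ball,
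$$\|P_\theta^{\otimes n}-P_{\theta'}^{\otimes n}\|_{\rm TV}\le\|s_\theta-s_{\theta'}\|_{L^2}\le\gamma.$$

Given an initial law $\alpha$, set $\tilde\alpha=\int\mu_\theta\,\alpha(d\theta)$. Then $\|\alpha K_n-\tilde\alpha K_n\|_{\rm TV}\le\gamma$, and $\tilde\alpha K_n$ has density at most $Cn^{d/2}$. The common part of these two laws has mass at least $1-\gamma$. Normalizing it gives a decomposition into probability measures
$$\alpha K_n=(1-\gamma)\alpha'+\gamma\alpha'',$$
where $\alpha'$ has density at most $C_1n^{d/2}$. Apply this decomposition repeatedly to the remainder $\alpha''$, and use (7.2) on each bounded part. We obtain
$$\|\alpha K_n^t-\mu\|_{\rm TV}\le\gamma^t+C_2\sum_{i=1}^t\gamma^{i-1}\beta^{t-i}\le\big(1+2C_2(1+\Lambda)\big)\beta^t.\qquad∎$$

## References

- Z. Ben-Haim and Y. C. Eldar. A lower bound on the Bayesian MSE based on the optimal bias function. *IEEE Trans. Inform. Theory*, 55, 2009.
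- H. Chen, S. Liu, and J. Yang. Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631, 2026.
- Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- A. Dembo, A. Kagan, and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7, 2001.
- P. Diaconis, K. Khare, and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.*, 23, 2008.
- P. Diaconis, K. Khare, and L. Saloff-Coste. Gibbs sampling, conjugate priors and coupling. *Sankhyā A*, 72, 2010.
- P. Diaconis and L. Saloff-Coste. Nash inequalities for finite Markov chains. *J. Theoret. Probab.*, 9, 1996.
- M. L. Eaton. A statistical diptych: admissible inferences, recurrence of symmetric Markov chains. *Ann. Statist.*, 20, 1992.
- S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
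- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.
- T. L. Griffiths and M. L. Kalish. Language evolution by iterated learning with Bayesian agents. *Cognitive Science*, 31, 2007.
- A. Gu, B. Shi, and K. Tian. Functional stochastic localization. Preprint, 2026.
- B. He, C. De Sa, I. Mitliagkas, and C. Ré. Scan order in Gibbs sampling: models in which it matters and bounds on how much. *NeurIPS*, 2016.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.
- K. Khare and H. Zhou. Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *Ann. Appl. Probab.*, 19, 2009.
- B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
- S. Li and I. Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831, 2026.
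- U. Mosco. Composite media and asymptotic Dirichlet forms. *J. Funct. Anal.*, 123, 1994.
- J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80, 1958.
- L. Overbeck, M. Röckner, and B. Schmuland. An analytic approach to Fleming–Viot processes with interactive selection. *Ann. Probab.*, 23, 1995.
- A. N. Rafferty, T. L. Griffiths, and D. Klein. Analyzing the rate at which languages lose the influence of a common ancestor. *Cognitive Science*, 38, 2014.
- F. Reali and T. L. Griffiths. Words as alleles: connecting language evolution with Bayesian learners to models of genetic drift. *Proc. R. Soc. B*, 277, 2010.
- Y. Ren, S. Guo, L. Qiu, B. Wang, and D. J. Sutherland. Bias amplification in language model evolution: an iterated learning perspective. *NeurIPS*, 2024.
- G. O. Roberts and S. K. Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. R. Stat. Soc. B*, 59, 1997.
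- B. Simon. A canonical decomposition for quadratic forms with applications to monotone convergence theorems. *J. Funct. Anal.*, 28, 1978.
- H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36, 1934.
- S. M. Xie, A. Raghunathan, P. Liang, and T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.
- O. Zekri et al. Large language models as Markov chains. arXiv:2410.02724, 2024.
- J.-Q. Zhu and T. L. Griffiths. Eliciting the priors of large language models using iterated in-context learning. Preprint, 2024.

## Appendix A. Relevant known results

**Lemma 12** (Ethier and Kurtz, 1986, Chapter 1, Theorem 6.5). *Let $R_n$ be linear contractions on Banach spaces $E_n$, let $\iota_n:E\to E_n$ be uniformly bounded linear maps, and let $0<\varepsilon_n\to0$. Let $\mathcal A$ generate a strongly continuous contraction semigroup on the Banach space $E$. Suppose that every $G\in\operatorname{dom}\mathcal A$ admits $u_n\in E_n$ with*
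$$\|u_n-\iota_nG\|\to0,\qquad\|\varepsilon_n^{-1}(R_nu_n-u_n)-\iota_n\mathcal AG\|\to0.$$
*Then $\|R_n^{\lfloor s/\varepsilon_n\rfloor}\iota_nF-\iota_ne^{s\mathcal A}F\|\to0$ for every $F\in E$, uniformly for bounded $s\ge0$.*

The next lemma states the Poincaré inequality and the additive form of the inequality of Nash (1958) on a bounded connected Lipschitz domain. A weight bounded above and away from zero changes only the constants.

**Lemma 13.** *In Setting 2 there is $C_0$ such that, for $F\in H^1(\Theta)$ and $0<\varepsilon\le1$,*
$$\mathrm{Var}_\mu F\le C_0\int|\nabla F|^2d\mu,\qquad\int F^2d\mu\le\varepsilon\int|\nabla F|^2d\mu+C_0\varepsilon^{-d/2}\Big(\int|F|\,d\mu\Big)^2.$$

**Lemma 14** (Whitney, 1934). *Let $f$ and $v$ be a continuous function and a continuous vector field on a compact set $E\subset\mathbb R^r$. Suppose that $f(y')-f(y)-v(y)\cdot(y'-y)=o(|y'-y|)$ uniformly on $E$. Then some $\Phi\in C^1(\mathbb R^r)$ satisfies $\Phi=f$ and $\nabla\Phi=v$ on $E$.*

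## Appendix B. Proof of Proposition 2

By injectivity we identify $L^2(\Pi)$ with $L^2(\mu)$. Write $\mathcal I(F)=\int\nabla F^\top I^{-1}\nabla F\,d\mu$. The matrix $I(\theta)$ is continuous, and hence bounded and uniformly positive definite on $\bar\Theta$.

*Lower bound on $\mathcal E$.* For bounded $h$, differentiation gives
$$\nabla Bh(\theta)=\mathbb E_\theta\Big[h\sum_i\ell_\theta(X_i)\Big]=\mathbb E_\theta[(Jh)\,\ell_\theta].$$
Passing to the closure, every $(F,v)\in\mathbb H$ satisfies
$$F\in H^1(\Theta),\qquad\nabla F(\theta)=\mathbb E_\theta[v\,\ell_\theta].\tag{B.1}$$
The projection of $v(P_\theta,\cdot)$ onto the span of the scores is therefore $\nabla F^\top I^{-1}\ell_\theta$. Hence $\|v\|^2\ge\mathcal I(F)$, with equality only when $v$ equals this projection.

It remains to prove that $\mathcal E(F)\le\mathcal I(F)$ on $H^1(\Theta)$. By density and closedness of $\mathsf D$, we may assume $F\in C^1(\mathbb R^d)$.

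*Moment coordinates.* We claim that there is a bounded $h:\mathcal X\to\mathbb R^r$ such that $\Gamma(\theta)=P_\theta h$ is an immersion on $\bar\Theta$ and
$$|\Gamma(\theta)-\Gamma(\theta')|\ge c|\theta-\theta'|\qquad(\theta,\theta'\in\bar\Theta).\tag{B.2}$$
At each $\theta_0$, a bounded function close to $\ell_{\theta_0}$ in $L^2(P_{\theta_0})$ has a mean with invertible Jacobian. This mean is a bi-Lipschitz immersion on a ball around $\theta_0$. A finite cover by such balls gives an immersion that satisfies (B.2) for $|\theta-\theta'|<\delta$, for some $\delta>0$. The remaining pairs form a compact set, and by injectivity finitely many further bounded functions separate them. This proves the claim.

*Upper bound on $\mathcal E$.* Fix $\varepsilon>0$. At each $\theta_0$, approximate the function $\nabla F(\theta_0)^\top I(\theta_0)^{-1}\ell_{\theta_0}$ in $L^2(P_{\theta_0})$ by a bounded function $b$. By continuity, on a neighborhood of $\theta_0$,
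$$|\nabla(P_\theta b)-\nabla F(\theta)|<\varepsilon,\qquad\mathrm{Var}_\theta(b)<(\nabla F^\top I^{-1}\nabla F)(\theta)+\varepsilon.$$
Take a finite cover by such neighborhoods, with functions $b_l$ and a continuous partition of unity $\chi_l$. Since $\Gamma$ is an immersion, there is a continuous vector $a(\theta)$ with $|a|\le C\varepsilon$ such that
$$\sum_l\chi_l(\theta)\nabla(P_\theta b_l)+\sum_ia_i(\theta)\nabla\Gamma_i(\theta)=\nabla F(\theta).\tag{B.3}$$
Here $C$ does not depend on $\varepsilon$.

Put $\tilde h=(h,(b_l)_l)$ and $v=(a,(\chi_l)_l)$. By the triangle inequality for standard deviations,
$$\mathrm{Var}_\theta\big(v(\theta)\cdot\tilde h\big)^{1/2}\le(\nabla F^\top I^{-1}\nabla F+\varepsilon)^{1/2}+C\varepsilon.\tag{B.4}$$
By (B.2) and (B.3), the pair $(F,v)$ satisfies the hypothesis of Lemma 14 on the compact set $\{P_\theta\tilde h:\theta\in\bar\Theta\}$. Let $\Phi$ be the resulting extension, and approximate it in $C^1$ on a large ball by ordinary polynomials $\Phi_k$.

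Each map $P\mapsto\Phi_k(P\tilde h)$ is a polynomial on $\mathcal P$, with influence function $\nabla\Phi_k(P\tilde h)\cdot(\tilde h-P\tilde h)$. In the limit, $(F,v\cdot(\tilde h-P\tilde h))\in\mathbb H$. Integrating the square of (B.4) and letting $\varepsilon\to0$ gives $\mathcal E(F)\le\mathcal I(F)$. ∎

## Appendix C. Proof of Proposition 5

We verify the hypothesis of Proposition 10 with $\mathcal N=\mathbb N$. For $\xi\in\mathsf T$, put $Z=\xi(P,X_0)$. The infinite sample determines $P$, so $M_n\to Z$ in $L^2$, and also in $L^q$ if $Z\in L^q$. Write $\mathbb E_n$ and $\mathrm{Var}_n$ for conditioning on $X_0,\dots,X_{n-1}$. Under this conditioning, $M_{n+1}-M_n=\psi(X_n)$ for a centered function $\psi$.

*Dirichlet-comparable priors.* A Dirichlet law of total mass $a$ has a Dirichlet posterior of total mass $a+n$. Under that posterior,
$$\mathrm{Var}(P\psi)=(a+n)^{-1}\,\mathbb E\,\mathrm{Var}_P(\psi).$$
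If the prior density ratio lies in $[1/b,b]$, the posterior density ratio lies in $[b^{-2},b^2]$. Hence, under $\Pi$,
$$\mathrm{Var}_n(P\psi)\le\frac{b^4}n\,\mathbb E_n\psi(X_n)^2.$$
Since $\mathbb E_n\psi(X_n)^2=\mathbb E_n[(Z-M_n)P\psi]$, the Cauchy–Schwarz inequality gives
$$n\Delta_n(\xi)\le b^4\|Z-M_n\|^2\to0.$$
Thus every pair in $\mathbb K$ is good.

*Regular models.* Let $\hat p=\mathbb E_np_\theta$. Bayes' formula gives $\psi\hat p=\mathbb E_n[(Z-M_n)(p_\theta-\hat p)]$. Factor $p_\theta-\hat p$ as a difference of squares and use $\mathbb E_n(\sqrt{p_\theta}+\sqrt{\hat p})^2\le4\hat p$. The Cauchy–Schwarz inequality yields
$$\int\psi^2\hat p\,d\nu\le4\,\mathbb E_n\Big[(Z-M_n)^2\int(\sqrt{p_\theta}-\sqrt{\hat p})^2d\nu\Big].$$
Let $\theta'$ be a conditionally independent posterior draw. Convexity of the squared Hellinger distance and (3.3) give
$$\Delta_n(\xi)\le4\kappa^2\,\mathbb E\big[(Z-M_n)^2|\theta-\theta'|^2\big].$$

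Let $\bar h$ be the empirical mean over $X_0,\dots,X_{n-1}$ of the bounded function in (B.2). Then
$$c|\theta-\theta'|\le|\Gamma(\theta)-\bar h|+|\Gamma(\theta')-\bar h|.$$
The two terms on the right have the same law, and their $L^r$ norms are $O(n^{-1/2})$ for each finite $r$. If $Z\in L^q$, Hölder's inequality therefore gives
$$n\Delta_n(\xi)\le C\|Z-M_n\|_{L^q}^2\to0.$$

For $\zeta\in C_c^\infty(\Theta;\mathbb R^d)$, take
$$\xi=\frac{\zeta\cdot\ell_\theta}\rho,\qquad Y=-\frac{\operatorname{div}\zeta}\rho.$$
This pair belongs to $\mathbb K$ by (B.1) and integration by parts. It is good, because the moment condition on the score gives $Z\in L^q$.

Finally, suppose that $(F,v)\in L^2(\mu)\oplus\mathsf T$ satisfies $\langle\xi,v\rangle=\langle Y,F\rangle$ for all these pairs. By the definition of weak derivatives, $F\in H^1(\Theta)$ and $\nabla F=\mathbb E_\theta[v\ell_\theta]$. For $G\in\operatorname{dom}L$, Proposition 2 then gives
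$$\langle\mathsf DG,v\rangle=\int\nabla G^\top I^{-1}\nabla F\,d\mu=\langle LG,F\rangle.$$
Thus every continuous linear functional that vanishes on these good pairs also vanishes on $(\mathsf DG,LG)$. This pair therefore lies in their closed span. ∎
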